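# The Optimal Parameter of the Modified Gauss-Seidel Iteration Method for Absolute Value Equations Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Gauss-Seidel (MGS) method of Guo and Wu, with shift $\Omega=\alpha I$, solves $Ax-|x|=b$ for every $\alpha\ge0$ when $A-I$ is an $H_+$-matrix. They left open the determination of the optimal $\alpha$. We measure speed by the asymptotic convergence factor from the worst initial vector and show that this problem has no algorithmic solution, even for rational data with $A-I$ strictly diagonally dominant and with positive diagonal. For every $\varepsilon\in(0,1)$, no algorithm distinguishes the equations solved in finitely many sweeps with $\alpha=0$ from those on which every $\alpha$ has factor at least $1-\varepsilon$. Moreover, every algorithm for choosing $\alpha$ returns, on some equation, a value whose factor is at least $1-\varepsilon$ and whose asymptotic rate is at most $\varepsilon$ times the optimal rate. The solutions of these equations have zero components. This is unavoidable, since otherwise a nearly optimal $\alpha$ can be computed.

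**Keywords:** Absolute value equation · MGS iteration method · Optimal parameter · Convergence factor · Undecidability

## 1 Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation is

$$Ax-|x|=b, \tag{1.1}$$

with $|x|$ taken componentwise. It is closely related to the linear complementarity problem [1], and methods for it are surveyed in [2].

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. In [3], Edalatpour et al. extended the Gauss-Seidel method to Eq. (1.1). In [4], Guo and Wu added a nonnegative diagonal shift $\Omega$. For the choice $\Omega=\alpha I$ used in their experiments, one sweep of their MGS method is

$$(\alpha I+D-L)x^{(k)}-|x^{(k)}|=(\alpha I+U)x^{(k-1)}+b,\qquad k=1,2,\ldots. \tag{1.2}$$

They found $\alpha$ by trial, and closed with the problem of deriving its optimal value theoretically.

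Such questions have been studied for related methods. In [5–7], parameters for the SOR-like iteration are derived by optimizing a norm or spectral radius that arises in its convergence analysis. In [8], Sengar et al. point out that the minimizer of a bound need not minimize the actual iteration count, and give a local analysis based on the sign pattern. In [9], Luo et al. cite the difficulty of tuning as a reason to use a parameter-free method. These works do not determine whether the true convergence factor can be optimized in general.

We show that it cannot, even up to a constant factor in the rate, and even within the class on which [4] guarantees convergence for every $\alpha$. The result concerns scalar shifts, exact arithmetic and the worst initial vector, and the order $n$ is part of the input.

The closest earlier lower bound is the theorem of Blondel, Bournez, Koiran and Tsitsiklis [10] that stability of saturated linear systems is undecidable. In [11], Korda transferred it to neural network controllers. We also start from this theorem, but simulating such a system at one value of $\alpha$ is not enough. Exact simulations are fragile (see [12]), and a small shift might destroy the slow orbit. We need a lower bound on a whole interval of shifts.

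We obtain it by making the iteration measure its own shift. The measurement sets the amplitude of an expanding map, whose orbit repairs the errors that the shift causes. At $\alpha=0$ the amplitude is zero and the simulation is exact. The repair step adapts two known ideas: stabilization with finitely many control values [13], and the blenders of Bonatti and Díaz [14].

Section 2 collects definitions and lemmas. Section 3 constructs the equations and proves the results. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminaries

All norms are infinity norms. We write $v_+=\max\{v,0\}$, $\mathbf 1$ for a vector of ones, and $\rho(\cdot)$ for the spectral radius. Let $\mathcal D$ be the set of rational pairs $(A,b)$, of any order, such that

$$a_{ii}-1>\sum_{j\ne i}|a_{ij}|\qquad\text{for all } i.$$

For these pairs $A-I$ is an $H_+$-matrix, that is, an $H$-matrix with positive diagonal.

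**Lemma 1.** [4, Theorem 2], [9, Theorem 3.2] *If $A-I$ is an $H_+$-matrix, then Eq. (1.1) has a unique solution $x^*$, and (1.2) converges to it for every $\alpha\ge0$ and every $x^{(0)}$.*

The root-convergence factor [15] and its optimal value are

$$R(\alpha)=\sup_{x^{(0)}}\ \limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\in[0,1],\qquad R_{\rm opt}=\inf_{\alpha\ge0}R(\alpha).$$

The asymptotic rate is $-\ln R(\alpha)$.

For a vector $y$ and a scalar $t$, let $\operatorname{sat}_t(y)$ have components $\max\{-|t|,\min\{y_i,|t|\}\}$.

**Lemma 2.** [10] *No algorithm decides, given a rational square matrix $W$, whether the origin is globally asymptotically stable for*

$$\xi_{j+1}=\operatorname{sat}_1(W\xi_j). \tag{2.1}$$

Let $W\in\mathbb Q^{d\times d}$ and let $r>0$ be rational. We call $(W,r)$ *immortal* if some orbit of (2.1) satisfies $\|\xi_j\|\ge r$ for all $j\ge0$, and *mortal* otherwise.

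**Lemma 3.** *No algorithm decides whether $(W,r)$ is mortal.*

*Proof.* The system (2.1) is linear near the origin, so asymptotic stability requires $\rho(W)<1$. This condition is decidable. If it holds, find $p\ge1$ with $\|W^p\|\le1$ and put $r=1/\max_{0\le j<p}\|W^j\|$. An orbit that enters $\{\|\xi\|<r\}$ never saturates again and tends to zero. Thus global asymptotic stability is equivalent to mortality of $(W,r)$, and Lemma 2 applies. ∎

A *circuit* is a finite expression built from variables by rational linear combinations and absolute values. Circuits define positively homogeneous Lipschitz maps, and they can express $\max$, $\min$, $\|\cdot\|$ and $\operatorname{sat}$. For $Y=(t,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and $g\in\mathbb R$, define the circuit $\Psi(Y,g)=(t',y',z')$ by

$$z'=\min\bigl\{|t|,\ 2|z|+(r|t|-\|y\|)_++(|t|-|g|)_+\bigr\},\qquad t'=|t|-z',\qquad y'=\operatorname{sat}_t(Wy). \tag{2.2}$$

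When $|g|\ge|t|$, its value does not depend on $g$ and is denoted by $\Psi_0(Y)$.

**Lemma 4.**

1. *If $(W,r)$ is immortal, there are vectors $\hat Y_j=(1,\xi_j,0)$ with $\|\xi_j\|\le1$ and $\hat Y_{j+1}=\Psi_0(\hat Y_j)$ for all $j\ge0$.*
2. *If $(W,r)$ is mortal, every sequence $Y_{j+1}=\Psi(Y_j,g_j)$, with arbitrary $Y_0$ and $g_j$, is eventually zero.*

*Proof.* For the first assertion, take an orbit with $\|\xi_j\|\ge r$ and discard its first term.

For the second, note that for $j\ge1$ we have $t_j,z_j\ge0$ and $t_{j+1}\le t_j$. If some $t_j=0$, all later vectors vanish. Otherwise, for all $j\ge1$,

$$t_1\ge t_j>z_{j+1}\ge2z_j+(rt_j-\|y_j\|)_+ .$$

Boundedness forces $z_j=0$, $t_j=t_1$ and $\|y_j\|\ge rt_1$ for all $j\ge1$. Then $y_j/t_1$ is an orbit of (2.1) that contradicts mortality. ∎

## 3 The Optimal Parameter of the MGS Method

We first construct the equations. Fix $(W,r)$ and rational numbers $0<\mu<\nu<\lambda<1$, and put

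$$\theta_1=\frac{\mu+\nu}2,\qquad \tau_0=\frac{\mu}{1-\mu},\qquad \tau_1=\frac{\theta_1}{1-\theta_1},\qquad K=\frac{2}{(\tau_1-\tau_0)(1-\lambda)}.$$

Positive integers $N,m$ and a rational $\eta\in(0,1)$ will be chosen later, in this order. Write

$$\delta=\eta^2,\qquad \tau=\frac\alpha\delta,\qquad \theta=\theta(\alpha)=\frac{\alpha}{\alpha+\delta}.$$

**The circuit.** Let $\chi$ take the values $0$ and $4$ alternately at the points $\beta_i=1+2i/N$, $0\le i\le N$. Let it be affine between consecutive points and constant on $(-\infty,1]$ and on $[3,\infty)$. Then $\chi(v)=\gamma+\sum_i\gamma_i|v-\beta_i|$, with rational coefficients and $\sum_i\gamma_i=0$. Define

$$Z(v,e)=\gamma|e|+\sum_i\gamma_i\bigl|v-\beta_i|e|\bigr|.$$

Thus $Z\ge0$ and $Z(v,0)=0$. If $c$ is the midpoint of one of the $N$ subintervals of $[1,3]$, then

$$Z(v,e)=2e\pm2N(v-ce)\qquad\text{for } e>0,\ |v-ce|\le e/N, \tag{3.1}$$

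with a sign that depends only on $c$.

From inputs $Y,w\in\mathbb R^{d+2}$ and $u,s,\bar s\in\mathbb R$, our circuit computes

$$\begin{aligned} e&=\eta(s-u), & g&=K\bigl[\tau_1(\bar s/\lambda-s)-(s-u)\bigr],\\ Y'&=\Psi(Y,g)+w-2|e|\mathbf 1,\qquad & w_i'&=Z(w_i,e). \end{aligned} \tag{3.2}$$

Its outputs are the components of $(Y')_+$, $(-Y')_+$ and $w'$. All of them are nonnegative.

**The matrix.** For $b=0$, the substitution $x^{(k)}=\lambda^kX^{(k)}$ turns (1.2) into

$$(\alpha+a_{ii})X_i^{(k)}-|X_i^{(k)}|=\frac\alpha\lambda X_i^{(k-1)}+\ell_i,\qquad \ell_i=-\sum_{j<i}a_{ij}X_j^{(k)}-\frac1\lambda\sum_{j>i}a_{ij}X_j^{(k-1)}. \tag{3.3}$$

We can therefore specify a matrix by its diagonal and by linear forms $\ell_i$ in the new values of earlier unknowns and the old values of later ones. One unknown $s$, the *sensor*, has diagonal entry $1+\delta$. All others have diagonal entry $2$, and for them (3.3) reads

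$$X_i^{(k)}=\psi\bigl(\ell_i+f_i^{(k)}\bigr),\qquad f_i^{(k)}=\alpha\bigl(X_i^{(k-1)}/\lambda-X_i^{(k)}\bigr), \tag{3.4}$$

where $\psi(v)=\max\{v,v/3\}$. We call $f$ the *forcing*. Note that $\psi$ is $1$-Lipschitz, fixes nonnegative numbers, and satisfies $3\psi(v)-2v=|v|$.

Each output of the circuit has a *line* of unknowns $p_0,\ldots,p_m$, whose *end* is $p_m$. The unknowns are ordered as follows.

1. For each line come $p_m,\ldots,p_1$. The form of $p_j$ is the old value of $p_{j-1}$. The new values of the ends supply the inputs of the circuit: $Y$ is the difference of the ends for $(Y')_+$ and $(-Y')_+$, $w$ consists of the ends for $w'$, and $u$ is the end for the first component of $(Y')_+$.
2. Next comes $\bar s$, whose form is the old value of $s$. Then comes $s$, whose form is $\delta u$.
3. Next comes one *gate* for each absolute value in the circuit, in order of evaluation. Its form $\ell_i$ is the argument of that absolute value. Later forms use $3X_i-2\ell_i$ in place of the absolute value.
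4. Last come the unknowns $p_0$, whose forms are the corresponding outputs.

This defines a rational matrix $A_0$ that does not depend on $\alpha$. Let $F$ denote one sweep of (3.3). When $f=0$, the gates evaluate (3.2) exactly, and each output arrives at the end of its line $m$ sweeps later.

With $v=\tau s^{(k-1)}/\lambda+u^{(k)}$, the sensor satisfies

$$s^{(k)}=\frac{v}{1+\tau}\quad(v\ge0),\qquad s^{(k)}=\frac{\delta v}{2+\delta+\delta\tau}\quad(v<0). \tag{3.5}$$

If $v\ge0$ and $\bar s^{(k)}=s^{(k-1)}$, it follows that

$$e=\eta\tau\bigl(s^{(k-1)}/\lambda-s^{(k)}\bigr),\qquad g=K(\tau_1-\tau)\bigl(s^{(k-1)}/\lambda-s^{(k)}\bigr). \tag{3.6}$$

So $e$ detects whether $\tau$ differs from $0$, and $g$ detects whether it differs from $\tau_1$.

**Theorem 1.** *Given $(W,r)$ and rational numbers $0<\mu<\nu<\lambda<1$, one can compute a pair $(A,b)\in\mathcal D$ with solution $(0,\ldots,0,1)^T$, and positive rationals $\delta$ and $\alpha_1$, with the following properties, where $\theta(\alpha)=\alpha/(\alpha+\delta)$.*

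1. *$R(\alpha)\ge\theta(\alpha)$ for all $\alpha\ge0$.*
2. *$R(\alpha_1)\le\nu$.*
3. *If $(W,r)$ is mortal, then (1.2) with $\alpha=0$ reaches $x^*$ in finitely many sweeps from every initial vector.*
4. *If $(W,r)$ is immortal, then $R(\alpha)\ge\lambda$ for every $\alpha\ge0$ with $\theta(\alpha)\le\mu$.*

*Proof.* **Step 1: choice of $N$.** For $0\le i<m$, the entries $p_i$ of all the lines form *slot $i$*. During $m$ sweeps each slot is read once by the circuit, and after these sweeps the result occupies the same slot. Write $X=(P,Q)$, where $Q\in\mathbb R^q$, $q=m(d+2)$, lists the slot entries of the $w$-lines, and $P$ lists all other unknowns.

For $0\le\tau\le\tau_0$, that is, for $\theta\le\mu$, put

$$\sigma=\frac{1-\theta}{1-\theta/\lambda},\qquad \sigma_0=\frac{1-\mu}{1-\mu/\lambda}.$$

Then

$$1\le\sigma\le\sigma_0,\qquad \sigma=\frac\theta\lambda\sigma+1-\theta,\qquad \sigma-1=\tau\Bigl(\frac1\lambda-1\Bigr)\sigma. \tag{3.7}$$

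Regard the forcing as prescribed, and compare two runs of $m$ sweeps with the same forcing, starting at distance $h$. Differences do not grow along a line, so the ends differ by at most $h$. By (3.5) and (3.7), the values of $s$, and those of $\bar s$, differ by at most $\sigma_0h$.

Each gate, and each input of a $Y$-line, is obtained from these quantities by operations whose number and coefficients are bounded independently of $N,m,\eta$. Indeed, $\beta_i\in[1,3]$, and the large coefficients $\gamma_i$ affect only $Q$ during these sweeps. We can therefore compute an integer $\Lambda\ge2$, independent of $N,m,\eta$ and $\tau\in[0,\tau_0]$, such that:

- for fixed forcing, the value of $P$ after $m$ sweeps is $(\Lambda-1)$-Lipschitz in the starting vector;
- the map $(Y_1,Y_2)\mapsto\Psi_0(Y_1-Y_2)$ is $\Lambda$-Lipschitz.

Set $N=8\Lambda^3$.

**Step 2: choice of $m$, and assertion 1.** Put $\bar\lambda=(1+\lambda)/2$. We seek rational weights $v_i>0$ such that the entries of $A_0$ satisfy

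$$(a_{ii}-1)v_i>\sum_{j\ne i}|a_{ij}|v_j. \tag{3.8}$$

Give $p_j$ the weight $\bar\lambda^j$, and give $s$ and $\bar s$ the weight $2\bar\lambda^m$. Then (3.8) holds for $p_1,\ldots,p_m$, $s$ and $\bar s$. Give the gates weights $C_i\bar\lambda^m$, choosing the $C_i$ successively so that (3.8) holds for all $\eta\in(0,1)$. The $C_i$ do not depend on $m$. In each row $p_0$, the left side of (3.8) is $1$ and the right side is at most $C\bar\lambda^m$, with $C$ independent of $m$ and $\eta$. Choose $m$ with $C\bar\lambda^m<1$.

With $V=\operatorname{diag}(v_i)$, define

$$A=\begin{pmatrix}V^{-1}A_0V&0\\0&1+\delta\end{pmatrix},\qquad b=(0,\ldots,0,\delta)^T,\qquad \alpha_1=\delta\tau_1 .$$

Then $(A,b)\in\mathcal D$ and $x^*=(0,\ldots,0,1)^T$. The last component of the iterates is eventually positive, and its error is then multiplied by $\theta$ in each sweep. The scaling $V$ only conjugates the iteration for $A_0$. Hence

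$$R(\alpha)=\max\Bigl\{\theta,\ \lambda\sup_X\limsup_{k\to\infty}\|F^k(X)\|^{1/k}\Bigr\}, \tag{3.9}$$

which proves assertion 1.

From now on $N$ and $m$ are fixed. The constants in $O(\cdot)$ do not depend on $\eta$, $\tau$ or the time index. They come from finitely many Lipschitz bounds for explicit maps, and so are computable. Each requirement below that $\eta$ be small can therefore be met effectively.

**Step 3: assertion 3.** Let $\alpha=0$, so that $f=0$. For $k\ge m+1$ we have $u^{(k)}\ge0$, hence $s^{(k)}=u^{(k)}$ and $e^{(k)}=0$. For $k\ge2m+1$ it follows that $w^{(k)}=0$ and

$$Y^{(k+m)}=\Psi(Y^{(k)},g^{(k)}).$$

Apply Lemma 4 to each residue class of $k$ modulo $m$. All lines eventually vanish, and then so do $s$, $\bar s$ and the gates. The last component of $x$ is exact after one sweep.

**Step 4: assertion 2.** Fix $\tau=\tau_1$ and $\alpha=\eta^2\tau_1$. With (3.5) for the sensor, $F$ is defined also at $\eta=0$, and it is Lipschitz in $\eta\in[0,1]$ on bounded sets.

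At $\eta=0$ we have $f=0$, $e=0$, and $s^{(k)}\ge0$ for $k\ge1$. For $k\ge m+1$ we thus have $w^{(k)}=0$ and, by (3.6), $g^{(k)}=0$. By (2.2), $t^{(k)}=0$ for $k\ge2m+1$, so all lines vanish for $k\ge3m+1$. From then on $s^{(k)}=(\theta_1/\lambda)s^{(k-1)}$, and every unknown is $O(s^{(k-1)})$. Therefore

$$\|F^k(X)\|=O\bigl((\theta_1/\lambda)^k\|X\|\bigr).$$

Since $\theta_1<\nu$, we can compute $k_0$ such that $\|F^{k_0}(X)\|\le\frac12(\nu/\lambda)^{k_0}\|X\|$ for all $X$. By homogeneity and the Lipschitz dependence on $\eta$, the same bound without the factor $\frac12$ holds for all small $\eta$. Now (3.9) gives $R(\alpha_1)\le\nu$.

**Step 5: assertion 4.** Take $\hat Y_j$ from Lemma 4. By (3.9), it suffices to find an orbit of $F$ that does not tend to zero.

If $\alpha=0$, put $(\hat Y_0)_+$, $(-\hat Y_0)_+$ and $w=0$ in every slot, and put $s=1$. Then $s=\bar s=u=1$, $e=0$ and $g\ge2$ in every sweep. After $jm$ sweeps the slots hold $\hat Y_j$, as required.

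Now let $0<\tau\le\tau_0$ and set $e_*=\eta(\sigma-1)>0$. By (3.7),

$$e_*=O(\eta),\qquad \alpha=\eta^2\tau\le\frac{\eta e_*}{1-\lambda}. \tag{3.10}$$

With zero forcing, the state after $m$ sweeps depends only on the initial slots and on $s$. Choose $M\ge2\sigma_0$, independent of $\eta$ and $\tau$, such that this state has norm at most $M-1$ whenever those entries have modulus at most $2\sigma_0$.

Let $B=[e_*,3e_*]^q$. Let $\mathcal T_j$ be the set of $X=(P,Q)$ such that

- each slot entry of a $Y$-line is within $e_*/\Lambda$ of the corresponding component of $(\pm\hat Y_j)_+$;
- $|s-\sigma|\le\sigma e_*$, $Q\in B$ and $\|X\|\le M$.

A *disc* in $\mathcal T_j$ is a graph $\{(\varphi(Q),Q):Q\in B\}\subset\mathcal T_j$ of a $(\Lambda/N)$-Lipschitz map $\varphi$. For small $\eta$, the set $\mathcal T_0$ contains a disc with constant $\varphi$. We claim that, for small $\eta$,

$$\text{the image under }F^m\text{ of any disc in }\mathcal T_j\text{ contains a disc in }\mathcal T_{j+1}. \tag{3.11}$$

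*Estimates during $m$ sweeps.* Start from $X\in\mathcal T_j$ and write $F^m(X)=(P^+,Q^+)$. By (3.4) and (3.10), the forcing has size $O(\eta e_*)$ and is an $O(\eta)$-Lipschitz function of $X$. Hence $\|F^m(X)\|\le M$, and Step 1 shows that $P^+$ is $\Lambda$-Lipschitz in $X$.

In each sweep the ends agree with one of the initial slots up to $O(\eta e_*)$. In particular $|u-1|\le e_*$. By (3.5) and (3.7),

$$s^{(k)}-\sigma=\frac\theta\lambda\bigl(s^{(k-1)}-\sigma\bigr)+(1-\theta)\bigl(u^{(k)}-1\bigr),$$

so $|s-\sigma|\le\sigma e_*$ is preserved. Consequently, in each sweep,

$$e=e_*+O(\eta e_*),\qquad g=K(\tau_1-\tau)\Bigl(\frac1\lambda-1\Bigr)\sigma+O(e_*)\ge2-O(\eta)\ge|t|. \tag{3.12}$$

Thus, if a slot initially represents $Y$ and $w$, its new $Y$-entries are within $O(\eta e_*)$ of the positive and negative parts of

$$\Psi_0(Y)+w-2e_*\mathbf 1. \tag{3.13}$$

*Choice of the correction.* Let $\Delta(P)\in\mathbb R^q$ list the vectors $\Psi_0(Y)-\hat Y_{j+1}$ for the $m$ slots. On the given disc, $\|\Delta\|\le e_*$, and $\Delta$ varies by at most $2\Lambda^2e_*/N$.

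Fix a point $(P_0,Q_0)$ of the disc. Choose a vector $c\in\mathbb R^q$ of subinterval midpoints with

$$\|\Delta(P_0)+e_*(c-2\cdot\mathbf 1)\|\le e_*/N,$$

and let $B_c=\{Q:\|Q-e_*c\|\le3e_*/(4N)\}\subset B$. For $Q\in B_c$,

$$\|\Delta(\varphi(Q))+Q-2e_*\mathbf 1\|\le\frac{(2\Lambda^2+2)e_*}{N}\le\frac{e_*}{2\Lambda}.$$

By (3.13), the point $F^m(\varphi(Q),Q)$ then satisfies all the conditions defining $\mathcal T_{j+1}$, except possibly $Q^+\in B$.

*Expansion of $B_c$.* Let $Q\in B_c$. By (3.12), the arguments $e$ and $w_l-\beta_i|e|$ of the gates of $Z$ have modulus at least $e_*/(8N)$, with signs determined by $c$. The values carried along the $w$-lines are at least $e_*/4$. Forcing of size $O(\eta e_*)$ changes none of these signs, so these gates and lines act linearly. By (3.1),

$$Q^+=2e_*\mathbf 1+2NS(Q-e_*c)+H(Q), \tag{3.14}$$

where $S$ is a diagonal matrix of signs. Each component of $H$ is a fixed linear combination, with coefficients $O(1)$, of the forcing terms and of $e-e_*$ in one sweep. Since $e=\eta(s-u)$ is $O(\eta)$-Lipschitz in $X$, for small $\eta$ the map $H$ is $1$-Lipschitz on $B_c$ and $\|H\|\le e_*/2$.

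For any prescribed $Q^+\in B$, the map

$$Q\longmapsto e_*c+\frac1{2N}S\bigl(Q^+-2e_*\mathbf 1-H(Q)\bigr)$$

is a contraction of $B_c$ into itself. Its fixed point solves (3.14), and depends on $Q^+$ with Lipschitz constant at most $1/(2N-1)\le1/N$. The corresponding $P^+$ is therefore a $(\Lambda/N)$-Lipschitz function of $Q^+\in B$. This proves (3.11).

We obtain discs $\Gamma_j\subset\mathcal T_j$ with $\Gamma_{j+1}\subset F^m(\Gamma_j)$. The sets

$$\{X\in\Gamma_0:\ F^{im}(X)\in\Gamma_i\ \text{ for } 0\le i\le j\}$$

are nonempty, compact and nested. A point in their intersection satisfies $\|F^{jm}(X)\|\ge1-e_*/\Lambda\ge\frac12$ for all $j$. This proves assertion 4. ∎

In the next statement, an algorithm may return $\alpha$ as a rational number or, more generally, as a program that approximates a nonnegative real number to any prescribed accuracy.

**Corollary 1.** *Fix $0<\varepsilon<1$ and $0<c<\frac12$. For inputs in $\mathcal D$, the following hold.*

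1. *No algorithm distinguishes the pairs with finite termination at $\alpha=0$ from those with $R_{\rm opt}\ge1-\varepsilon$. In particular, none computes $R_{\rm opt}$ with absolute error at most $c$.*
2. *Every algorithm that always returns some $\alpha\ge0$ has an input on which*
$$R(\alpha)\ge\max\{1-\varepsilon,\ R_{\rm opt}^{\,\varepsilon}\}.$$
3. *No algorithm always returns an $\alpha\ge0$ with $R(\alpha)\le R_{\rm opt}+c$.*

*Proof.* In each case we show that an algorithm violating the assertion would decide mortality, contrary to Lemma 3.

For assertion 1, apply Theorem 1 with $\mu\ge1-\varepsilon$. Mortal pairs give finite termination at $\alpha=0$. Immortal pairs give $R(\alpha)\ge\mu$ for all $\alpha$. For the statement about absolute error, take $\mu>2c$.

For assertion 2, choose $1-\varepsilon<\mu<\nu<\lambda<1$ with $\lambda\ge\nu^\varepsilon$, and suppose the inequality fails on every input. In the mortal case $R_{\rm opt}=0$, so $\theta(\alpha)\le R(\alpha)<1-\varepsilon$. In the immortal case $R_{\rm opt}\le\nu$, so $R(\alpha)<\lambda$ and hence $\theta(\alpha)>\mu$. An approximation of $\theta(\alpha)$ separates the two cases.

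For assertion 3, choose $c<\mu<\nu$ and $\nu+c<\lambda<1$. The same argument gives $\theta(\alpha)\le c$ in the mortal case and $\theta(\alpha)>\mu$ in the immortal case. ∎

The threshold $\frac12$ in assertion 1 is sharp, since the constant answer $\frac12$ attains it.

The solution in Theorem 1 has zero components. The standard linearization at the solution shows that they are necessary.

**Theorem 2.** *There is an algorithm which, given a rational $\varepsilon>0$ and a pair $(A,b)\in\mathcal D$ whose solution has no zero component, returns a rational $\alpha\ge0$ with $R(\alpha)\le R_{\rm opt}+\varepsilon$.*

*Proof.* Find $x^*$ by trying all sign patterns, and put

$$S=\operatorname{diag}(\operatorname{sign}x^*),\qquad T(\alpha)=(\alpha I+D-L-S)^{-1}(\alpha I+U).$$

Diagonal dominance gives $\|T(\alpha)\|<1$. Hence a small ball around $x^*$ is invariant, and in it each sweep multiplies the error by $T(\alpha)$. Every orbit enters this ball by Lemma 1. Thus $R(\alpha)=\rho(T(\alpha))$.

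For rational $c$, the statement "there is $\alpha\ge0$ with $\rho(T(\alpha))<c$" is a first-order sentence over the real field, and is decidable by Tarski's theorem [16]. Bisection gives a rational $c$ with $R_{\rm opt}<c\le R_{\rm opt}+\varepsilon$. By continuity, some rational $\alpha\ge0$ has $\rho(T(\alpha))<c$, and enumeration finds one. ∎

## 4 An Example

The entries of the table below are bounds supplied by Theorem 1, not experimental data.

*Example 1.* Take $\mu=0.9$, $\nu=0.91$ and $\lambda=1-10^{-6}$, so that $\alpha_1=181\delta/19$. Table 1 lists the asymptotic number of sweeps per decimal digit, $\ln10/(-\ln R(\alpha))$.

**Table 1.** Worst-case sweeps per digit for Example 1

| $(W,r)$ | $\alpha=0$ | $\alpha=\alpha_1$ | every $\alpha>9\delta$ |
|---|---|---|---|
| mortal | finite termination | between 23 and 25 | more than 21 |
| immortal | more than $2.3\cdot10^6$, as for every $\alpha\le9\delta$ | between 23 and 25 | more than 21 |

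In the first row the unshifted method is optimal. In the second row $\alpha_1$ is nearly optimal, and it is more than $90{,}000$ times faster than the unshifted method. Both candidates are known in advance, but no algorithm can always tell which one to use.

## 5 Conclusion

The optimal scalar parameter of the MGS method cannot be computed, nor can its asymptotic rate be attained up to a constant factor, on the strictly diagonally dominant class $\mathcal D$. The parameter problem of [4] therefore has no general algorithmic solution in terms of the true worst-case convergence factor. A positive result must optimize another quantity, such as an upper bound, or restrict the equations, as Theorem 2 does.

Our construction uses a very small $\delta$ and specially chosen initial vectors, and it relies on all rows sharing one shift. Whether the same lower bounds hold for an arbitrary nonnegative diagonal $\Omega$, or for typical initial vectors, is not settled here.
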